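\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dH}{d_{\mathrm{Ham}}}
\newcommand{\hb}{h_{\mathrm{bin}}}
\newcommand{\Ep}{E_{\mathrm{pair}}}
\newcommand{\EB}{E_{\mathrm{B}}}
\newcommand{\PYY}{P_{Y\tilde Y}}
\newcommand{\CYY}{C_{Y\tilde Y}}
\newcommand{\dle}{\mathrel{\dot\le}}
\newcommand{\dge}{\mathrel{\dot\ge}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Error Exponent of Short-Read Clustering\\ at Every Coverage Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
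\maketitle

\begin{abstract}
A clustering rule observes $n$ reads of length $\ell=\beta\log n$, each obtained from one of $m$ hidden random source sequences through a discrete memoryless channel, and must group the reads by source. For constant $m$, Chachamovitz and Weinberger gave non-matching bounds on the exponent of the minimal error probability. We determine this exponent exactly, by an explicit single-letter formula, for every source distribution, channel and $\beta$. The result also allows $m$ to grow with $n$ at any polynomial rate, and so it covers the DNA storage scalings $m=\Theta(n)$ and $n=\Theta(m\log m)$.
\end{abstract}

\section{Introduction}

A pool holds $m$ random source sequences of length $\ell$. Each of $n$ reads picks one of them uniformly at random and passes it through a discrete memoryless channel. A clustering rule sees only the reads, and it succeeds if it partitions them exactly according to their sources. This paper finds the exponential rate $\phi$, with respect to $\ell=\beta\log n$, at which the error probability of the best rule decays.

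The question comes from DNA storage, where molecules are stored without order and are sampled and sequenced many times \cite{SH}. Clustering the reads is the first step of practical decoders \cite{Rashtchian}, and it also appears in achievability proofs for capacity \cite{Lenz,Goyal}. The number of molecules in this application is large. The coverage depth $n/m$ is usually taken to be constant or slowly growing \cite{SH,Weinberger,LS}.

The exponent $\phi$ was introduced by Chachamovitz and Weinberger \cite{CW}, whose work is the closest to this one. For constant $m$, they prove a lower bound when all Bhattacharyya distances of the channel are finite. Under two further conditions they prove an upper bound, by reduction to the \emph{assignment} problem, in which the source sequences are known. The two bounds differ by a factor of about $1.8$ in their symmetric examples, and by more for biased sources. They ask whether the gap can be closed, and whether $m$ can be allowed to grow up to $\Theta(n)$.

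Several neighboring problems have been studied. Assignment with a known codebook is close to bee identification, where exponents of the form $[E(R)-R]_+$ arise \cite{TTV,TTVabsent}. It is also tied to the probability that a random code is atypically poor \cite{TMWG}. Database alignment \cite{CMK} concerns clusters of size two, with one member in each of two lists. In mixture models, the Chernoff information governs the optimal \emph{fraction} of misclustered points \cite{Dreveton}. Limits on resolving many small clusters are discussed in \cite{JLD}.

We answer both questions of \cite{CW}. Theorem \ref{thm:main} gives $\phi$ for every source and channel, in three regimes.
\begin{itemize}
\item If $n/m\gg\ell$, which includes constant $m$ and $m=n^{\alpha}$ with $\alpha<1$, then clustering has the same exponent as assignment. For constant $m$, the exponent is strictly larger than the lower bound of \cite{CW} whenever that bound is positive (Corollary \ref{cor:fixed}).
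\item If $n/m\ll\ell$, which includes $m=\Theta(n)$, then testing each pair of reads separately attains the exponent.
\item If $n/m=\Theta(\ell)$, that is, $n=\Theta(m\log m)$, then three kinds of error compete, and each of them can dominate.
\end{itemize}
The main new ingredient is a deterministic uniqueness statement (Proposition \ref{prop:unique}). It replaces the union bound over alternative partitions used in \cite{CW}, and loses no factor that depends on $m$.

Section \ref{sec:model} sets up the problem. Section \ref{sec:results} states the results and gives examples. Section \ref{sec:unique} proves the uniqueness statement, and Section \ref{sec:conclusion} concludes. The probabilistic estimates are in the appendices.

\section{Problem Formulation}\label{sec:model}

\subsection{Notation Conventions}

Logarithms are natural. We write $[n]=\{1,\dots,n\}$, $\vee$ and $\wedge$ for maximum and minimum, and $[v]_+=v\vee0$. The Hamming distance is $\dH$, the binary entropy is $\hb$, and the Kullback--Leibler divergence is $D(\cdot\|\cdot)$. A probability mass function (PMF) or a channel that is evaluated at sequences stands for its memoryless extension.

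We write $f\dle g$ if $f\le e^{o(\ell)}g$, and $f\doteq g$ if this holds in both directions. A quantity is \emph{negligible} if it is $\dle e^{-A\ell}$ for every constant $A$. We use one fact from the method of types \cite[Ch.~2]{CK}. If $Q\ll P$, then there are types $Q_\ell\to Q$ supported inside the support of $Q$, and the type class of $Q_\ell$ has $P$-probability $\doteq e^{-\ell D(Q\|P)}$.

\subsection{System Model}

The model is that of \cite{CW}, except that $m$ may grow. Let $P_X$ be a PMF with full support on a finite alphabet $\cX$, and let $W$ be a channel from $\cX$ to a finite alphabet $\cY$. The source sequences $X_1,\dots,X_m\in\cX^\ell$ have independent letters with law $P_X$. The labels $S_1,\dots,S_n$ are uniform on $[m]$, and independent of each other and of the sources. Given all of these, the reads $Y_j\sim W(\cdot|X_{S_j})$, $j\in[n]$, are independent.

Let $\Psi$ be the partition of $[n]$ into \emph{clusters} of reads with equal labels. Let $p^*$ be the minimum of $\P[\mathsf C(Y_1^n)\ne\Psi]$ over all rules $\mathsf C$, which may depend on $m$, $P_X$ and $W$. We let $\ell\to\infty$, with $m\ge2$ and
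\begin{equation}\label{eq:scaling}
\frac{\log n}{\ell}\to r:=\frac1\beta\in(0,\infty),\qquad
\frac{\log m}{\ell}\to R\in[0,\infty),\qquad
\frac{n}{m\ell}\to c\in[0,\infty].
\end{equation}
Note that $c>0$ implies $R\le r$, and $c<\infty$ implies $R\ge r$. The error exponent is
\[
\phi:=\lim_{\ell\to\infty}-\frac1\ell\log p^*.
\]
Merging input letters that have equal rows of $W$ changes neither $p^*$ nor the exponent formulas below. We therefore assume that the rows are distinct. The channel may have zero entries.

\subsection{Optimal Clustering Rules with Side Information}\label{sec:genie}

The optimal rule maximizes the posterior of $\Psi$. For the converse we need this posterior in the presence of a genie. Fix $n_1\le n$ and call the last $n_1$ reads \emph{unlabeled}. The genie reveals the labels of all other reads. A source is \emph{anchored} if it appears among the revealed labels, and the genie also reveals the sequences of the anchored sources. Let $M$ be the number of sources that are not anchored.

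A partition that agrees with the revealed labels has one cluster $\mathcal C_i$ for each anchored source $i$, and some number $k$ of further clusters $\mathcal C'_1,\dots,\mathcal C'_k$. It arises from $M(M-1)\cdots(M-k+1)$ label vectors, so its posterior is proportional to
\[
M(M-1)\cdots(M-k+1)\prod_{i\text{ anchored}}\ \prod_{j\in\mathcal C_i}W(y_j|x_i)\cdot\prod_{i=1}^{k}\ \sum_{x\in\cX^\ell}P_X(x)\prod_{j\in\mathcal C'_i}W(y_j|x).
\]
Let $P_{XY}(a,b):=P_X(a)W(b|a)$, with output marginal $P_Y$, and let
\[
\PYY(b,\tilde b):=\sum_{a\in\cX}P_X(a)W(b|a)W(\tilde b|a).
\]
Call an unlabeled read \emph{isolated} if it is alone in its cluster. Three changes to the true partition multiply its posterior by the following factors:
\begin{align}
&\text{moving an unlabeled read $j$ from anchored $i$ to anchored $i'$:}&&\frac{W(y_j|x_{i'})}{W(y_j|x_i)},\label{eq:move}\\
&\text{attaching an isolated read $j$ to anchored $i$:}&&\text{at least }\frac{W(y_j|x_i)}{M\,P_Y(y_j)},\label{eq:attach}\\
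&\text{merging two isolated reads $j,j'$:}&&\text{at least }\frac{\PYY(y_j,y_{j'})}{M\,P_Y(y_j)P_Y(y_{j'})}.\label{eq:merge}
\end{align}
Different changes produce different partitions.

\section{The Exponent of the Clustering Error Probability}\label{sec:results}

Let $B(a,\tilde a):=\sum_b\sqrt{W(b|a)W(b|\tilde a)}$ be the Bhattacharyya coefficient, extended multiplicatively to sequences, and let $d_B:=-\log B$. Gallager's random coding exponent \cite[Ch.~5]{Gallager} is
\[
E_r(R):=\max_{\rho\in[0,1]}\{E_0(\rho)-\rho R\},\qquad
E_0(\rho):=-\log\sum_b\Big(\sum_aP_X(a)W(b|a)^{\frac1{1+\rho}}\Big)^{1+\rho}.
\]
For $\tau\ge0$ and PMFs $P_1\ll P_2$, define
\begin{align*}
\Ep(\tau)&:=\max_{\rho\in[0,1]}\Big\{-\log\sum_{a,\tilde a\colon B(a,\tilde a)>0}P_X(a)P_X(\tilde a)B(a,\tilde a)^\rho-\rho\tau\Big\},\\
C(P_1,P_2,\tau)&:=\max_{\rho\in[0,1]}\Big\{-\log\sum_{z\colon P_1(z)>0}P_1(z)^{1-\rho}P_2(z)^\rho-\rho\tau\Big\}.
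\end{align*}
Both functions are nonnegative and $1$-Lipschitz in $\tau$. We need two instances of the second one,
\[
C_{XY}(\tau):=C(P_{XY},P_X\times P_Y,\tau),\qquad \CYY(\tau):=C(\PYY,P_Y\times P_Y,\tau).
\]
Put $t:=[R-c]_+$ and $u:=[c-R]_+$. For $R\le r$, put
\[
\phi_A:=0\vee\big(E_r(R)-r\big)\vee\big(\Ep(r-R)-2R\big).
\]
Since $B\le1$ and $E_0(1)=-\log\sum_{a,\tilde a}P_X(a)P_X(\tilde a)B(a,\tilde a)$, we have $\Ep(\tau)\le E_0(1)\le E_r(R)+R$. Hence
\begin{equation}\label{eq:phiA}
\phi_A\le[E_r(R)-R]_+,\quad\text{with equality if }R=r.
\end{equation}

\begin{thm}\label{thm:main}
For every $P_X$ and $W$, under the scaling \eqref{eq:scaling}, the limit $\phi$ exists and equals
\begin{equation}\label{eq:main}
\phi^*:=\begin{cases}
\phi_A,&c=\infty,\\[3pt]
\Big[\big(E_r(R)-R\big)\wedge\big(u+C_{XY}(t)-R\big)\wedge\big(2u+\CYY(t)-t\big)\Big]_+,&0<c<\infty,\\[6pt]
\big[\CYY(R)+R-2r\big]_+,&c=0.
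\end{cases}
\end{equation}
\end{thm}

The theorem is the combination of Theorems \ref{thm:lower} and \ref{thm:upper} below. To compare it with \cite{CW}, let
\[
\EB(\tau):=\min_{Q\colon\E_Q[d_B]\le\tau}D(Q\|P_X\times P_X),\qquad
\phi_L:=\max_{\tau\ge0}\Big\{\EB(\tau)\wedge\Big(\tau-\frac1\beta\Big)\Big\},\qquad
\phi_U:=E_0(1)-\frac1\beta.
\]
The lower bound of \cite[Thm.~3]{CW} assumes that $d_B$ is finite. It equals $\phi_L$ for uniform $P_X$, and is at most $\phi_L$ otherwise. The upper bound of \cite[Thm.~4]{CW} is $\phi_U$, under the conditions stated there.

\begin{cor}\label{cor:fixed}
If $m$ is constant, or more generally $m=n^{o(1)}$, then
\[
\phi=\Ep(1/\beta)=\min_{\tau\ge0}\big\{\EB(\tau)+[\tau-1/\beta]_+\big\}.
\]
It equals $\phi_U$ if and only if $1/\beta\le\E[-B\log B]/\E[B]$, with expectations under $P_X\times P_X$. If $d_B$ is finite and $\phi_L>0$, then $\phi>\phi_L$.
\end{cor}
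\begin{IEEEproof}
Here $R=0$ and $c=\infty$. As $E_0$ is nondecreasing, $E_r(0)-r=\phi_U$. This is the value at $\rho=1$ of the function maximized in $\Ep(r)$, so $\phi_A=\Ep(r)$. The second formula follows from \eqref{eq:varEp} in Appendix \ref{app:lemmas}. The maximized function is concave, with derivative $\E[-B\log B]/\E[B]-r$ at $\rho=1$. This gives the criterion for $\phi=\phi_U$.

Now let $\tau_0$ attain $\phi_L>0$. For $\tau>\tau_0$ we have $\tau-r>\phi_L$. For $\tau<\tau_0$ we have $\EB(\tau)>\EB(\tau_0)\ge\phi_L$, because $\EB$ is convex and eventually zero. At $\tau=\tau_0$ the sum is at least $2\phi_L$.
\end{IEEEproof}

\subsection{Fixed Length Upper Bound}

Fix $\delta,\theta>0$ and integers $K\ge1$ and $n_0\le n$. Put $L:=(K+1)^3$. An \emph{explanation} of the reads $y_1^n$ is a pair $\omega=(x_1^m,s_1^n)$ of source sequences and labels. A source $i$ is \emph{heavy} in $\omega$ if $s_j=i$ for at least $L$ indices $j\le n_0$. Otherwise the source is \emph{light}, and so are its reads. A sequence $x\in\cX^\ell$ \emph{captures} read $j$ from $\omega$ if
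\[
j\le n_0,\qquad\dH(x,x_{s_j})>\delta\ell,\qquad W(y_j|x)\ge W(y_j|x_{s_j}).
\]

\begin{defn}\label{def:adm}
An explanation is \emph{admissible} if it satisfies the following conditions.
\begin{itemize}
\item (A1) $W(y_j|x)<W(y_j|x_{s_j})$ for all $j\in[n]$, all $i\ne s_j$, and all $x$ with $\dH(x,x_i)\le2\delta\ell$.
\item (A2) No sequence captures more than $K^2$ reads.
\end{itemize}
If it has at least one light source, we also require:
\begin{itemize}
\item (A3) $W(y_j|x_{s_j})>\theta P_Y(y_j)$ for all $j\in[n]$.
\item (A4) $W(y_j|x)\le\theta P_Y(y_j)$ for all light reads $j$, all $i\ne s_j$, and all $x$ with $\dH(x,x_i)\le2\delta\ell$.
\item (A5) For each $x\in\cX^\ell$, at most $K$ light sources have a read $j$ with $W(y_j|x)>\theta P_Y(y_j)$.
\end{itemize}
If it has at least two light sources, we also require:
\begin{itemize}
\item (A6) Light reads $j\ne j'$ have $s_j=s_{j'}$ if and only if $\PYY(y_j,y_{j'})>\theta P_Y(y_j)P_Y(y_{j'})$.
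\end{itemize}
\end{defn}

\begin{prop}\label{prop:unique}
For all values of the parameters, any two admissible explanations of the same reads induce the same partition of $[n]$. Consequently,
\[
p^*\le\P\big[(X_1^m,S_1^n)\text{ is not an admissible explanation of }Y_1^n\big].
\]
\end{prop}

The proof is in Section \ref{sec:unique}.

\paragraph*{Discussion}
Condition (A1) says that maximum likelihood assignment succeeds even if the competing sources are slightly perturbed. Conditions (A2) and (A5) concern all $|\cX|^\ell$ sequences. This is affordable, because $|\cX|^\ell$ is only polynomial in $n$, while a violation needs $K$ independent rare events.

\paragraph*{Proof outline}
Suppose that some heavy sources of one explanation have no nearby source in the other. Each of their reads has two competing sources, and the one with the larger likelihood captures it. A source captures at most $K^2$ reads, whereas a heavy source has at least $L$ of them. Counting gives a contradiction. Once the heavy sources are matched, their clusters must agree, and (A6) determines the rest of the partition.

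\subsection{Error Exponent Lower Bound}

\begin{thm}\label{thm:lower}
Under \eqref{eq:scaling}, $\liminf_{\ell\to\infty}-\frac1\ell\log p^*\ge\phi^*$.
\end{thm}

The proof is in Appendix \ref{app:lower}.

\paragraph*{Discussion}
The exponent $\phi_A$ is the better of two bounds on the failure of (A1). One is a union bound over reads, combined with Gallager's bound. The other is a union bound over pairs of sources, in which the error probability of each pair is raised to a power $\rho\le1$ before averaging. This device comes from Gallager's expurgation argument \cite[Ch.~5]{Gallager}.

For $0<c<\infty$, the expected number of light sources is $\doteq e^{(R-c)\ell}$. If $c<R$, there are about $e^{t\ell}$ of them, and this sets the threshold $\theta$. If $c>R$, each light source costs a factor $e^{-u\ell}$ in probability. Conditions (A3)--(A5) come into force with one light source and (A6) with two. This explains the terms $u$ and $2u$ in \eqref{eq:main}.

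\subsection{Error Exponent Upper Bound}

\begin{thm}\label{thm:upper}
Under \eqref{eq:scaling}, $\limsup_{\ell\to\infty}-\frac1\ell\log p^*\le\phi^*$.
\end{thm}

The proof is in Appendix \ref{app:upper}.

\paragraph*{Main ideas of the proof}
As in \cite{CW}, we reveal source sequences to the clustering rule. We reveal only the anchored ones, so that the difficulty caused by small clusters survives. The changes \eqref{eq:move}--\eqref{eq:merge} then give the three terms in the middle case of \eqref{eq:main}. We count changes of a given joint type by the second moment method, which was applied to transpositions in \cite{CMK}. As with small subgraphs of random graphs \cite[Ch.~3]{JLR}, the rarest sub-configuration determines the answer.

The factor \eqref{eq:move} is the same when all sources are known and the labels themselves are to be found, and in that problem (A1) guarantees success. The two proofs therefore also show that $\phi_A$ is the exponent of the assignment problem whenever $c>0$.

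\subsection{Illustrative Examples}

Let $P_X$ be uniform on $\{0,1\}$, and let $W$ be the binary symmetric channel with crossover probability $p=0.1$. Then $B(0,1)=0.6$ and $E_0(1)\approx0.223$.

\paragraph*{A constant number of sources}
By Corollary \ref{cor:fixed}, $\phi=E_0(1)-1/\beta$ once $\beta$ exceeds about $5.22$. At $\beta=10$ this gives $\phi\approx0.123$, whereas $\phi_L\approx0.065$.

\paragraph*{Logarithmic coverage depth}
For $0\le\tau\le\log2-\hb(p)$,
\[
C_{XY}(\tau)=\log2-\hb(q)-\tau,\qquad q=\frac{\log(2-2p)-\tau}{\log((1-p)/p)}.
\]
The same formula gives $\CYY$, with $2p(1-p)$ in place of $p$. Take $\beta=12.5$, so that $R=r=0.08$ and $n\sim c\beta\,m\log m$. The table lists the three terms of \eqref{eq:main}, rounded, with $\phi$ in bold. Each term is the smallest for some $c$.
\begin{center}
\begin{tabular}{c|ccc}
$c$&$E_r(R)-R$&$u+C_{XY}(t)-R$&$2u+\CYY(t)-t$\\\hline
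$0.045$&$0.063$&$0.014$&$\mathbf{0.010}$\\
$0.080$&$0.063$&$\mathbf{0.032}$&$0.062$\\
$0.150$&$\mathbf{0.063}$&$0.102$&$0.202$
\end{tabular}
\end{center}
With the same $\beta$ and any constant coverage depth, $\CYY(R)\approx0.026<R$, and so $\phi=0$.

\section{Proof of Proposition \ref{prop:unique}}\label{sec:unique}

Let $\omega=(x_1^m,s_1^n)$ and $\tilde\omega=(\tilde x_1^m,\tilde s_1^n)$ be admissible. Call a source $i$ of $\omega$ and a source $k$ of $\tilde\omega$ \emph{partners} if $\dH(x_i,\tilde x_k)\le\delta\ell$. For every read $j$, condition (A1) has two consequences.
\begin{itemize}
\item (P1) If $k$ is a partner of some $i\ne s_j$, then $W(y_j|\tilde x_k)<W(y_j|x_{s_j})$.
\item (P2) If $k$ is a partner of $s_j$, then $k$ has no other partner.
\end{itemize}
For (P2), a second partner $i$ would satisfy $\dH(x_i,x_{s_j})\le2\delta\ell$, and (A1) would fail at $x=x_{s_j}$. Both statements also hold with $\omega$ and $\tilde\omega$ exchanged.

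Let $\cI$ and $\tilde\cI$ be the sets of heavy sources without a partner in $\omega$ and in $\tilde\omega$, respectively. After exchanging the explanations if necessary, we are in one of two cases.
\begin{itemize}
\item Case 1: $\omega$ has no light source.
\item Case 2: both explanations have a light source, and $|\tilde\cI|\le|\cI|$.
\end{itemize}

\emph{Step 1: Every heavy source has a partner.}
Let $\cK$ be the set of sources of $\tilde\omega$ that have no partner and that equal $\tilde s_j$ for some $j$ with $s_j\in\cI$. We claim that
\begin{equation}\label{eq:K}
|\cK|\le(K+1)|\cI|.
\end{equation}
In Case 1 every source of $\omega$ has a read. By (P2), the $m-|\cI|$ sources outside $\cI$ have distinct partners. So at most $|\cI|$ sources of $\tilde\omega$ lack a partner, and \eqref{eq:K} holds.

In Case 2 the heavy members of $\cK$ lie in $\tilde\cI$, so there are at most $|\cI|$ of them. By (A3) for $\omega$, every light member of $\cK$ has a read $j$ with $W(y_j|x_i)>\theta P_Y(y_j)$ for some $i\in\cI$. By (A5) for $\tilde\omega$, each $i$ accounts for at most $K$ light members. This proves \eqref{eq:K}.

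Now take a read $j\le n_0$ with $s_j\in\cI$. There are at least $L|\cI|$ such reads, and each has $\dH(x_{s_j},\tilde x_{\tilde s_j})>\delta\ell$. If $W(y_j|x_{s_j})\ge W(y_j|\tilde x_{\tilde s_j})$, then $x_{s_j}$ captures $j$ from $\tilde\omega$. Otherwise $\tilde x_{\tilde s_j}$ captures $j$ from $\omega$. In that event (P1) shows that $\tilde s_j$ has no partner, so $\tilde s_j\in\cK$. Applying (A2) to both explanations gives
\[
L|\cI|\le K^2\big(|\cI|+|\cK|\big)\le K^2(K+2)|\cI|.
\]
Since $L>K^2(K+2)$, the set $\cI$ is empty. In Case 1 it follows that all sources of both explanations have partners. In Case 2 it follows that $\tilde\cI$ is empty too.

\emph{Step 2: If $s_j=i$ is heavy in $\omega$ and $k$ is a partner of $i$, then $\tilde s_j=k$.}
Suppose that $\tilde s_j\ne k$. The exchanged form of (P1) gives $W(y_j|x_i)<W(y_j|\tilde x_{\tilde s_j})$. By (P1), the only possible partner of $\tilde s_j$ is then $i$. The exchanged form of (P2) excludes this, because $i$ has the partner $k$. So $\tilde s_j$ has no partner.

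In Case 1 this contradicts Step 1. In Case 2 it shows that $\tilde s_j$ is light. Then (A4) for $\tilde\omega$, applied to the source $k$ and the sequence $x_i$, gives $W(y_j|x_i)\le\theta P_Y(y_j)$. This contradicts (A3) for $\omega$.

\emph{Step 3: The partitions agree.}
In Case 1, choose a partner $\pi(i)$ for every $i$. The map $\pi$ is injective, and $\tilde s_j=\pi(s_j)$ for all $j$ by Step 2.

In Case 2, Step 2 applies in both directions. The cluster of a heavy source is contained in the cluster of its partner. The partner is therefore heavy, and the reverse inclusion holds too. So the two explanations have the same heavy clusters. They then have the same light reads and the same number of light sources. If this number is one, all light reads lie in a single cluster in both. Otherwise (A6) determines the partition of the light reads.

Finally, consider the rule that outputs the partition of an admissible explanation whenever one exists. It is correct whenever the true explanation is admissible, which gives the bound on $p^*$. \hfill\IEEEQED

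\section{Conclusion and Future Research}\label{sec:conclusion}

We found the error exponent of exact short-read clustering for all memoryless sources and channels, at every coverage depth. Three questions remain. First, the rule used for $c>0$ searches over all explanations, and we do not know whether an efficient rule attains the same exponent. Second, when $\phi^*=0$ the theorem says only that $p^*$ is not polynomially small in $n$, and it does not identify the limit of $p^*$. Third, the proof uses Hamming neighborhoods and joint types, so insertions and deletions require further ideas.

\appendices

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For $P_1\ll P_2$ and $\theta=e^{\tau\ell}$, the inequality $v\wedge w\le v^{1-\rho}w^\rho$ gives, for sequences of length $\ell$,
\begin{equation}\label{eq:test}
P_1[P_1\le\theta P_2]+\theta\,P_2[P_1>\theta P_2]=\sum_z\big(P_1(z)\wedge\theta P_2(z)\big)\le e^{-\ell C(P_1,P_2,\tau)}.
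\end{equation}

\subsection{The Case $c=0$}

Declare that reads $j$ and $j'$ share a source if and only if $\PYY(Y_j,Y_{j'})>e^{R\ell}P_Y(Y_j)P_Y(Y_{j'})$. This is the pairwise likelihood ratio test of record linkage \cite{FS}. If all these decisions are right, they determine $\Psi$. Two reads share a source with probability $1/m$, and then have law $\PYY$. Otherwise they have law $P_Y\times P_Y$. By \eqref{eq:test},
\[
p^*\le n^2\big(m^{-1}+e^{-R\ell}\big)e^{-\ell\CYY(R)}\doteq e^{-\ell(\CYY(R)+R-2r)}.
\]

\subsection{The Case $c>0$}

We may assume that $\phi^*>0$. Then \eqref{eq:phiA} gives
\begin{equation}\label{eq:order}
\phi^*\le\phi_A\le E_r(R)-R.
\end{equation}
Let $d_0:=1\wedge\min_{a\ne\tilde a}d_B(a,\tilde a)$, which is positive because the rows of $W$ are distinct. Fix $\delta\in(0,1/4)$ and a constant $K$ with
\begin{equation}\label{eq:chooseK}
K\delta d_0\ge\log|\cX|+R+\phi^*.
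\end{equation}
We apply Proposition \ref{prop:unique} with $n_0=n\wedge m\ell^2$ and $\theta=e^{(t+2\delta)\ell}$, and bound the probability that the true explanation violates each condition. Two estimates are needed first.

Let $\mathcal B(x)$ be the Hamming ball of radius $2\delta\ell$ around $x$, and let $\kappa:=\hb(2\delta)-2\delta\log\min_aP_X(a)$. Summing over the set of changed coordinates gives $P_X(\mathcal B(x))\le e^{\kappa\ell}P_X(x)$. Hence, for every $f\ge0$,
\begin{equation}\label{eq:ball}
\E\Big[\sum_{x\in\mathcal B(X_1)}f(x)\Big]=\sum_xf(x)P_X(\mathcal B(x))\le e^{\kappa\ell}\,\E[f(X_1)].
\end{equation}

Next, let $\Lambda(x,y):=P_X\{x'\colon W(y|x')\ge W(y|x)\}$, as in the random coding union bound \cite{PPV}, and let $\Lambda_j:=\Lambda(X_{S_j},Y_j)$. For $W(y|x)>0$ we have $\Lambda(x,y)\le\sum_{x'}P_X(x')\big(W(y|x')/W(y|x)\big)^{1/(1+\rho)}$. Therefore
\begin{equation}\label{eq:rcu}
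\E[1\wedge m\Lambda_j]\le\min_{\rho\in[0,1]}m^\rho\,\E[\Lambda_j^\rho]\le\min_{\rho\in[0,1]}m^\rho e^{-\ell E_0(\rho)}\doteq e^{-\ell E_r(R)}.
\end{equation}

\emph{Condition (A1).}
Given $(S_j,X_{S_j},Y_j)$, read $j$ violates (A1) with probability at most $1\wedge me^{\kappa\ell}\Lambda_j$, by \eqref{eq:ball}. A union bound over reads and \eqref{eq:rcu} give
\[
\P[\text{(A1) fails}]\dle e^{-\ell(E_r(R)-r-\kappa)}.
\]
Alternatively, condition on $X_1^m$, and fix $i\ne i'$ and $x\in\mathcal B(X_{i'})$. By the Bhattacharyya bound, the probability that some read has $S_j=i$ and $W(Y_j|x)\ge W(Y_j|X_i)$ is at most $1\wedge\frac nmB(X_i,x)$. This vanishes if $B(X_i,x)=0$, and otherwise is at most $(\frac nmB(X_i,x))^\rho$ for every $\rho\in[0,1]$. Sum over $x$, $i$ and $i'$, apply \eqref{eq:ball}, and optimize $\rho$. The result is
\[
\P[\text{(A1) fails}]\dle e^{-\ell(\Ep(r-R)-2R-\kappa)}.
\]
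Together, the two bounds give $\P[\text{(A1) fails}]\dle e^{-\ell(\phi_A-\kappa)}$.

\emph{Condition (A2).}
If $x$ captures more than $K^2$ reads, then it captures either $K$ reads of one source or $K$ reads of distinct sources. When $\dH(x,X_i)>\delta\ell$ we have $B(x,X_i)\le e^{-\delta d_0\ell}$. So the first alternative occurs for some $x$ with probability at most
\[
|\cX|^\ell\,m\Big(\frac{n_0}{m}\,e^{-\delta d_0\ell}\Big)^K\dle e^{-\ell\phi^*},
\]
by $n_0/m\le\ell^2$ and \eqref{eq:chooseK}.

For the second alternative, let $\eta:=e^{-\delta\ell}/m$, and call read $j$ \emph{regular} if $\Lambda_j\le\eta$. By Markov's inequality, \eqref{eq:rcu} and \eqref{eq:order}, the probability that some read $j\le n_0$ is not regular is at most
\[
m\ell^2e^{\delta\ell}\,\E[1\wedge m\Lambda_1]\dle e^{-\ell(\phi^*-\delta)}.
\]
For each $y$, the set $\{x'\colon\Lambda(x',y)\le\eta\}$ has $P_X$-probability at most $\eta$. Indeed, if $x^*$ minimizes $W(y|\cdot)$ on this set, then the probability of the set is at most $\Lambda(x^*,y)$. Thus, for every fixed $x$ and given any labels,
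\begin{align*}
\P\big[j\text{ is regular and }W(Y_j|x)\ge W(Y_j|X_{S_j})\big]
&=\sum_y\ \sum_{\substack{x'\colon\Lambda(x',y)\le\eta,\\W(y|x')\le W(y|x)}}P_X(x')W(y|x')\\
&\le\sum_yW(y|x)\,\eta=\eta.
\end{align*}
Given the labels, these events are independent for reads of distinct sources. So the probability that some $x$ captures $K$ regular reads of distinct sources is at most
\[
|\cX|^\ell(n_0\eta)^K\le|\cX|^\ell(\ell^2e^{-\delta\ell})^K\dle e^{-\ell\phi^*}.
\]

\emph{The number of light sources.}
Denote this number by $N$. If $k$ given sources are all light, then the number $T\sim\mathrm{Bin}(n_0,k/m)$ of their reads among the first $n_0$ is at most $kL$. Markov's inequality for $\ell^{-T}$ gives
\begin{equation}\label{eq:light}
\P[N\ge k]\le\binom mk\ell^{kL}e^{-k(1-1/\ell)n_0/m}\le\frac{\nu^k}{k!},\qquad\nu:=m\ell^Le^{-(1-1/\ell)n_0/m}.
\end{equation}
If $c=\infty$, then $n_0/(m\ell)\to\infty$, so $\nu$ is negligible. Conditions (A3)--(A6) are then in force only with negligible probability.

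If $c<\infty$, then $n_0=n$ for large $\ell$, $n\doteq m\doteq e^{R\ell}$, and $\nu\doteq e^{(t-u)\ell}$. By \eqref{eq:light},
\begin{equation}\label{eq:N12}
\P[N\ge1]\dle e^{-u\ell},\qquad\P[N\ge2]\dle e^{-2u\ell}.
\end{equation}
Moreover, $\nu^k/k!\le(e\nu/k)^k$, so the event $LN>e^{(t+\delta)\ell}$ has negligible probability.

\emph{Conditions (A3)--(A6) for $c<\infty$.}
Condition on any label vector with $LN\le e^{(t+\delta)\ell}$. There are then at most $\theta e^{-\delta\ell}$ light reads. A read is independent of all sources but its own, so \eqref{eq:test} and \eqref{eq:ball} give
\[
\P[\text{(A3) or (A4) fails}\mid S_1^n]\le(n+me^{\kappa\ell})\,e^{-\ell C_{XY}(t+2\delta)}.
\]
For fixed $x$, a read satisfies $W(Y_j|x)>\theta P_Y(Y_j)$ with probability at most $1/\theta$. Reads of distinct sources are independent, so
\[
\P[\text{(A5) fails}\mid S_1^n]\le|\cX|^\ell e^{-K\delta\ell}\le e^{-\ell\phi^*}.
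\]
At most $L\theta$ pairs of light reads share a source, and at most $\theta^2$ pairs do not. By \eqref{eq:test},
\[
\P[\text{(A6) fails}\mid S_1^n]\le L\theta\,e^{-\ell\CYY(t+2\delta)}.
\]
Conditions (A3)--(A5) are required only if $N\ge1$, and (A6) only if $N\ge2$. Averaging over the labels with \eqref{eq:N12}, the probability that a required condition among (A3)--(A6) fails is
\[
\dle e^{-\ell(u+C_{XY}(t)-R-\kappa-2\delta)}+e^{-\ell\phi^*}+e^{-\ell(2u+\CYY(t)-t-4\delta)}.
\]

Collecting the bounds gives $p^*\dle e^{-\ell(\phi^*-\kappa-4\delta)}$ for every $c>0$. Since $\kappa\to0$ as $\delta\to0$, the theorem follows. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $\bar\phi$ be the limit superior in the theorem. Use the genie of Section \ref{sec:genie}, with $n_1=\lceil n/\ell\rceil$ if $c>0$, and $n_1=n$ if $c=0$. Let $\Gamma$ be the posterior odds against the true partition, given the reads and the side information. By Lemma \ref{lem:odds}, $p^*\ge\frac12\E[1\wedge\Gamma]$.

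Each bound below is obtained in the same way. We restrict $S_1^n$ to a suitable event and condition on $S_1^n$. We choose a PMF $Q$ and approximating types $Q_\ell$. We let $Z$ count changes of one of the kinds \eqref{eq:move}--\eqref{eq:merge} whose sequences have joint type $Q_\ell$. If each of them has factor at least $g$, then $\Gamma\ge gZ$, and Lemma \ref{lem:second} applies.

To control the labels we use an elementary fact. If each of $k$ events has probability at least $q$, then
\begin{equation}\label{eq:avg}
\P[\text{at least }qk/2\text{ of the events occur}]\ge q/2.
\end{equation}
This holds because their count is at most $k$ and has mean at least $qk$.

\subsection{Moving a Read: $\bar\phi\le\phi_A$ for $c>0$}\label{app:move}

Let $\mu:=n_1/m$, so that $\mu\to c$ and $\mu\doteq e^{(r-R)\ell}$. A given source is anchored with probability tending to one. By the Paley--Zygmund inequality, it has at least $\mu/2$ unlabeled reads with probability at least $\mu/(4+4\mu)$. Apply \eqref{eq:avg} to $\lfloor m/2\rfloor$ disjoint pairs of sources. With probability bounded away from zero, we obtain two disjoint nonempty sets of anchored sources, each of size $\doteq e^{R\ell}$, such that every source in the first set has at least $\lceil\mu/2\rceil$ unlabeled reads.

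Call $Q=Q_{X\tilde XY}$ \emph{symmetric} if $Q_{XY}\ll P_{XY}$ and $Q$ is invariant under exchanging $X$ and $\tilde X$. For such $Q$, count the moves from the first set to the second. Here $X$ is the true source, $Y$ is the read and $\tilde X$ is the new source. By symmetry, the factor \eqref{eq:move} is $\doteq1$. Put
\begin{align*}
F_1(Q)&:=D(Q_{X\tilde X}\|P_X\times P_X)-2R,\\
F_2(Q)&:=D(Q_{XY}\|P_{XY})-r,\\
F_3(Q)&:=D(Q_{XY\tilde X}\|P_{XY}\times P_X)-R-r.
\end{align*}
Lemma \ref{lem:second} bounds $\bar\phi$ by the largest of these three terms, $0$, and $D(Q_X\|P_X)-R$. The last term is at most $F_1/2$, since $D(Q_{X\tilde X}\|P_X\times P_X)\ge2D(Q_X\|P_X)$. Hence
\begin{equation}\label{eq:F}
\bar\phi\le0\vee F_1(Q)\vee F_2(Q)\vee F_3(Q)\qquad\text{for every symmetric }Q.
\end{equation}
By the chain rule and the convexity of the divergence,
\[
F_3-F_2=D(Q_{\tilde X|XY}\|P_X\mid Q_{XY})-R\ge D(Q_{X\tilde X}\|P_X\times P_X)-D(Q_X\|P_X)-R\ge F_1/2.
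\]
In particular,
\begin{equation}\label{eq:imply}
F_1(Q)\ge0\quad\Longrightarrow\quad F_2(Q)\le F_3(Q).
\end{equation}

We construct two symmetric PMFs from Lemma \ref{lem:var}. For $Q^{(1)}$, take an exchangeable minimizer $Q_{X\tilde X}$ in \eqref{eq:varEp} with $\tau=r-R$. Given $(a,\tilde a)$, let $Y$ have law $\sqrt{W(\cdot|a)W(\cdot|\tilde a)}/B(a,\tilde a)$. By symmetry, $F_3=F_1+\E_Q[d_B]-(r-R)$, and so
\[
F_1(Q^{(1)})\vee F_3(Q^{(1)})=\Ep(r-R)-2R\le\phi_A.
\]
For $Q^{(2)}$, take a minimizer $Q_{XY}$ in \eqref{eq:varEr}, and let $\tilde X$ be a conditionally independent copy of $X$ given $Y$. Then $F_3=F_2+J(Q_{XY})-R$, and so
\[
F_2(Q^{(2)})\vee F_3(Q^{(2)})=E_r(R)-r\le\phi_A.
\]

If $F_1(Q^{(1)})\ge0$, use $Q^{(1)}$ in \eqref{eq:F}, together with \eqref{eq:imply}. If $F_1(Q^{(2)})\le0$, use $Q^{(2)}$. Otherwise, by continuity, some mixture $Q$ of the two has $F_1(Q)=0$. It is symmetric, and $F_2(Q)\le F_3(Q)\le\phi_A$ by \eqref{eq:imply} and the convexity of $F_3$. In all cases $\bar\phi\le\phi_A$.

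This proves the theorem for $c=\infty$. For $0<c<\infty$ it gives $\bar\phi\le[E_r(R)-R]_+$.

\subsection{Isolated Reads for $0<c<\infty$}

Here $t<R$. Fix $\epsilon\in(0,R-t)$ and $k\in\{1,2\}$, and let $v:=\lceil e^{(t-2\epsilon)\ell}\rceil$. We claim that
\begin{equation}\label{eq:isolated}
\P\big[M\le e^{(t+\epsilon)\ell}\text{ and at least }kv\text{ reads are isolated}\big]\dge e^{-k(u+\epsilon)\ell}.
\end{equation}
We have $\E\binom Mk=\binom mk(1-k/m)^{n-n_1}\doteq e^{k(t-u)\ell}$. For every integer $i\ge1$, a union bound gives $\P[M\ge i]\le(me^{-(n-n_1)/m})^i/i!$. So the values $M>e^{(t+\epsilon)\ell}$ contribute a negligible amount to $\E\binom Mk$. The values $M<e^{(t-\epsilon)\ell}$ contribute nothing if $t=0$. If $t>0$, then $u=0$, and they contribute at most $e^{k(t-\epsilon)\ell}$. On the remaining range $\binom Mk\le e^{k(t+\epsilon)\ell}$, and therefore
\[
\P\big[k\vee e^{(t-\epsilon)\ell}\le M\le e^{(t+\epsilon)\ell}\big]\dge e^{-k(u+\epsilon)\ell}.
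\]
Condition on revealed labels in this event, and form $\lfloor M/k\rfloor$ disjoint groups of $k$ unanchored sources. Since $n_1/m\to c$, the probability that every source of a given group has exactly one read tends to $(ce^{-c})^k>0$. For large $\ell$, \eqref{eq:avg} shows that at least $v$ groups have this property with probability bounded away from zero. This proves \eqref{eq:isolated}.

\subsection{Attaching a Read: $\bar\phi\le[u+C_{XY}(t)-R]_+$ for $0<c<\infty$}\label{app:attach}

Let $Q$ be a minimizer in \eqref{eq:varC} for $C_{XY}(t)$. Put $D_1:=D(Q\|P_{XY})$ and $D_2:=D(Q\|P_X\times P_Y)$, so that $C_{XY}(t)=D_1\vee(D_2-t)$. If $J(Q)<R$, then \eqref{eq:varEr} gives $E_r(R)\le D_1\le C_{XY}(t)$. The claim then follows from $\bar\phi\le[E_r(R)-R]_+$.

Suppose that $J(Q)\ge R$. On the event in \eqref{eq:isolated} with $k=1$, there are $v$ isolated reads and, for large $\ell$, at least $m/2$ anchored sources. These reads and sources are mutually independent. An attachment of joint type $Q_\ell$ has factor at least $g\doteq e^{(D_2-D_1-t-\epsilon)\ell}$, by \eqref{eq:attach}. Apply Lemma \ref{lem:second} for pairs, and let $\epsilon\to0$. This gives
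\[
\bar\phi\le u+\max\big\{0,\ D_1-R,\ D_2-t-R,\ D(Q_X\|P_X)-R,\ D(Q_Y\|P_Y)-t\big\}.
\]
The last two terms are redundant, because $D(Q_X\|P_X)\le D_1$ and $D(Q_Y\|P_Y)=D_2-J(Q)\le D_2-R$. So $\bar\phi\le u+[C_{XY}(t)-R]_+$, which is the claim if $u=0$. If $u>0$, then $t=0$ and $C_{XY}(0)\ge D_2\ge J(Q)\ge R$, and the claim follows again.

\subsection{Merging Two Reads for $c<\infty$}

Suppose that the labels provide two disjoint sets of $\doteq e^{\alpha\ell}$ isolated reads each, and that $M\dle e^{\tau\ell}$, where $0\le\alpha\le\tau$. These reads are independent with law $P_Y$. Let $Q$ be a minimizer in \eqref{eq:varC} for $\CYY(\tau)$, and now put $D_1:=D(Q\|\PYY)$ and $D_2:=D(Q\|P_Y\times P_Y)$.

By \eqref{eq:merge}, a merge of joint type $Q_\ell$ has factor at least $g\doteq e^{(D_2-D_1-\tau)\ell}$. Lemma \ref{lem:second} for pairs shows that the exponent of $\E[1\wedge\Gamma\mid S_1^n]$ is at most
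\[
\max\big\{0,\ D_1+\tau-2\alpha,\ D_2-2\alpha,\ D(Q_Y\|P_Y)-\alpha,\ D(Q_{\tilde Y}\|P_Y)-\alpha\big\}=[\CYY(\tau)+\tau-2\alpha]_+.
\]
The equality holds because both marginal divergences are at most $D_1$, and $\alpha\le\tau$.

For $0<c<\infty$, use \eqref{eq:isolated} with $k=2$, so that $\tau=t+\epsilon$ and $\alpha=[t-2\epsilon]_+$. Letting $\epsilon\to0$ gives
\[
\bar\phi\le2u+[\CYY(t)-t]_+=[2u+\CYY(t)-t]_+,
\]
where we used that $u>0$ forces $t=0$. With Appendices \ref{app:move} and \ref{app:attach}, this proves the theorem for $0<c<\infty$.

For $c=0$ we have $M=m$, and each read is isolated with probability $(1-1/m)^{n-1}\ge e^{-2n/m}\doteq1$. By \eqref{eq:avg}, with probability $\doteq1$ there are $\doteq e^{r\ell}$ isolated reads. Taking $\tau=R$ and $\alpha=r$ gives $\bar\phi\le[\CYY(R)+R-2r]_+$. \hfill\IEEEQED

\section{Useful Lemmas}\label{app:lemmas}

The following three lemmas are standard in nature, and we prove them for completeness.

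\begin{lem}\label{lem:var}
Let $J(Q_{XY}):=D(Q_{XY}\|P_X\times Q_Y)$. Then
\begin{align}
E_r(R)&=\min_{Q_{XY}}\big\{D(Q\|P_{XY})+[J(Q)-R]_+\big\},\label{eq:varEr}\\
\Ep(\tau)&=\min_{Q_{X\tilde X}}\big\{D(Q\|P_X\times P_X)+[\E_Q[d_B]-\tau]_+\big\},\label{eq:varEp}\\
C(P_1,P_2,\tau)&=\min_Q\big\{D(Q\|P_1)\vee(D(Q\|P_2)-\tau)\big\}.\label{eq:varC}
\end{align}
The minimum in \eqref{eq:varEp} is attained by an exchangeable PMF.
\end{lem}
\begin{IEEEproof}
In each formula, restrict $Q$ to the face of the simplex on which the objective is finite. Write $[v]_+=\max_{\rho\in[0,1]}\rho v$ and $v\vee w=\max_{\rho\in[0,1]}\{(1-\rho)v+\rho w\}$. The resulting function is continuous, convex in $Q$ and affine in $\rho$, so the minimum and the maximum may be exchanged.

The inner minimum is evaluated by $\min_Q\sum_zQ(z)\log\frac{Q(z)}{f(z)}=-\log\sum_zf(z)$. This gives \eqref{eq:varEp} and \eqref{eq:varC} directly. For \eqref{eq:varEr}, write
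\[
D(Q\|P_{XY})+\rho J(Q)=(1+\rho)J(Q)-\E_Q[\log W(Y|X)]+\E_Q[\log Q_Y(Y)].
\]
Minimizing first over $Q_{X|Y}$ and then over $Q_Y$ gives $E_0(\rho)$. Finally, the objective in \eqref{eq:varEp} is convex and invariant under transposition. A minimizer can therefore be averaged with its transpose.
\end{IEEEproof}

\begin{lem}\label{lem:odds}
Let $\Psi$ take finitely many values, let $\pi$ be its posterior given an observation, and let $\Gamma:=\sum_{\psi\ne\Psi}\pi(\psi)/\pi(\Psi)$. Every estimator $\hat\Psi$ satisfies $\P[\hat\Psi\ne\Psi]\ge\frac12\E[1\wedge\Gamma]$.
\end{lem}
\begin{IEEEproof}
Given the observation, the mean of $1\wedge\Gamma$ is $\sum_\psi\big(\pi(\psi)\wedge(1-\pi(\psi))\big)$. The term $\psi=\hat\Psi$ is at most $1-\pi(\hat\Psi)$, and so is the sum of the other terms.
\end{IEEEproof}

\begin{lem}\label{lem:second}
Let $U_i$, $i\in[k_U]$, and $V_{i'}$, $i'\in[k_V]$, be independent sequences of length $\ell$, with i.i.d.\ letters of laws $P_U$ and $P_V$, respectively. Given these, let $Y_{ij}$, $j\in[k_Y]$, be independent outputs of a fixed memoryless channel with input $U_i$. Let $Q$ be a joint type of positive probability, and let $Z$ count the triples $(U_i,V_{i'},Y_{ij})$ of type $Q$.

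For $H\in\{U,V,UV,UY,UVY\}$, let $p_H$ be the probability that the components $H$ of one triple have type $Q_H$. Let $k_H$ be the product of the corresponding numbers among $k_U,k_V,k_Y$. Then, for every $g>0$,
\[
\E[1\wedge gZ]\ge\frac17\min\Big\{1,\ g\,k_{UVY}\,p_{UVY},\ \min_Hk_Hp_H\Big\}.
\]
For a count of pairs $(U_i,V_{i'})$, the same bound holds with $Y$ omitted.
\end{lem}
\begin{IEEEproof}
Two triples are either independent, or share exactly the components in one of the five sets $H$. In the latter case they are conditionally independent given the shared components. All laws are invariant under permutations of the $\ell$ coordinates. So the conditional probability that a triple has type $Q$ is $p_{UVY}/p_H$ if the shared components have type $Q_H$, and is zero otherwise. Both triples thus have type $Q$ with probability $p_{UVY}^2/p_H$. There are at most $k_{UVY}^2/k_H$ such ordered pairs, and $\E[Z]=k_{UVY}p_{UVY}$. Hence
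\[
\frac{\E[Z^2]}{\E[Z]^2}\le1+\sum_H\frac1{k_Hp_H}.
\]
By the Cauchy--Schwarz inequality,
\[
\E[1\wedge gZ]\ge\E\Big[\frac{gZ}{1+gZ}\Big]\ge\frac{\E[gZ]^2}{\E[gZ(1+gZ)]}=\Big(\frac1{g\,\E[Z]}+\frac{\E[Z^2]}{\E[Z]^2}\Big)^{-1}.
\]
The expression in parentheses is at most a sum of seven terms, each the reciprocal of an entry of the stated minimum. For pairs, take $k_Y=1$ and a channel with a constant output.
\end{IEEEproof}

\end{document}
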